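# Hidden confounding or nonlinearity? Nested log-sum-exp functions and the causal meaning of independent residuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear causal model can fail a goodness of fit test because of hidden confounding or because of a nonlinear effect. We ask when the two explanations produce the same distribution. Let covariates and response be linear in finitely many independent sources, where those entering the covariates have rapidly decreasing characteristic functions. Suppose that the response is also a real-analytic function of the covariates plus an independent error whose characteristic function is nonzero almost everywhere. Under a rank condition on its Hessian, we prove that this function is an affine function plus a sum of nested log-sum-exp terms. The numbers of covariates and sources are arbitrary. Conversely, every such function is produced by some linear model. The rank condition is automatic for functions on $\mathbb R^p$ that are additive or convex, and for $p\le2$. Under the same regularity conditions, independent residuals certify that a nonparametric regression function is causal in the presence of linearly acting hidden variables, provided that the covariates' noise terms are non-Gaussian and lie outside an explicit class of asymmetric laws.

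## 1 Introduction

The higher-order least squares (HOLS) check of Schultheiss, Bühlmann and Yuan (2024) tests whether a linear model with independent errors fits the data. Its authors close by noting that a rejection leaves open whether confounding or nonlinearity is responsible, and they ask for a theory of nonlinear structural equation models (SEMs).

The natural next step is to fit a flexible regression function and to test whether its residuals are independent of the covariates. Schultheiss and Bühlmann (2024) use this independence as a proxy for a causal fit, setting aside Gaussian and other pathological distributions. Maeda and Shimizu (2021) base a graph search with hidden variables on it. Such procedures are sound only if confounding cannot imitate a nonlinear effect with an independent error. It is therefore important to know what the pathological distributions are.

For a linear fit, the Darmois–Skitovich theorem gives the answer: a source that enters two independent linear forms in independent sources is Gaussian (Kagan, Linnik and Rao, 1973). Entner, Hoyer and Spirtes (2012) turn this into a test for confounding bias. For a nonlinear fit, the closest work concerns one covariate and two sources. There, Hoyer et al. (2009) derive a differential equation for the densities, and Zhang and Hyvärinen (2009, Lemma 7) show that a nonlinear solution requires log-gamma sources and the function $\log(1+e^x)$. The same function is the nonlinear exception in the measurement error model of Schennach and Hu (2013). The differential equation relies on an invertible map between sources and observations, which is lost when there are more hidden variables.

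Other approaches restrict the confounding. Janzing et al. (2009) study one scalar confounder, Li, Shen and Pan (2024) assume Gaussian errors, and Agrawal et al. (2023) assume pervasive confounders. Schkoda and Drton (2025) test linear SEMs with a given number of hidden variables through cumulants. If that number is unrestricted, bivariate cumulants up to a fixed order satisfy no algebraic constraint (Nath and Yuan, 2026).

### 1.1 Our contribution

We classify the regression functions that a linear model can imitate, for any number of covariates and any finite number of hidden variables. We need smooth sources, an analytic regression function, a rank condition, and an error whose characteristic function is nonzero almost everywhere. The loadings need not be generic, and no moments are assumed.

The functions that occur form a recursive family containing the inclusive values of nested logit models (McFadden, 1978). This holds although no tree structure is assumed: we prove that the loadings must be those of a series-parallel network. We also determine the laws of the covariates and sources involved.

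Under the same conditions, this gives an identification theorem for nonlinear SEMs with linearly acting hidden variables. For example, if the covariates' noise terms are symmetric and non-Gaussian, independent residuals imply that the regression function is the causal function. The hidden variables may be Gaussian, skewed or heavy-tailed.

### 1.2 Outline

Section 2 states the classification, starting from one covariate. Section 3 applies it to linear and nonlinear SEMs, and Section 4 discusses its limits. All proofs are in Appendix A.

### 1.3 Notation

Independence is written $\perp$ and a causal assignment $\leftarrow$. The characteristic function of $Z$ is $\varphi_Z$, and $\varphi_k=\varphi_{S_k}$. The letters $G,G'$ denote independent gamma variables with unit scale and arbitrary shapes. The positive constant $C$ may change from line to line.

## 2 Linear models that look nonlinear

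### 2.1 One covariate as a motivating case

Put $\Psi=\log G$ and $H=-\log G'$, and let $\mathcal E$ be independent of both. In the model $X\leftarrow\Psi+H$, $Y\leftarrow H+\mathcal E$, the covariate has no effect on the response. Nevertheless,

$$Y=\log(1+e^X)+N,\qquad N=\mathcal E-\log(G+G'). \tag{1}$$

Since $G/G'\perp G+G'$ (Lukacs, 1955), we have $N\perp X$. A nonparametric fit thus finds an increasing curve with independent residuals, all of it due to confounding. We ask what else can be imitated when more sources and covariates are available.

### 2.2 Several covariates

Let $S_1,\dots,S_m,\mathcal E$ be independent real random variables, and let

$$X=\sum_{k=1}^m a_kS_k,\qquad U=\sum_{k=1}^m\beta_kS_k+\mathcal E, \tag{2}$$

where the nonzero vectors $a_k$ span $\mathbb R^p$. We call the $S_k$ sources. In applications, $U$ is either the response or its structural error. We study the hypothesis

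$$U=h(X)+N,\qquad N\perp X, \tag{3}$$

under the following assumptions.

**(A1)** $\varphi_k(t)=O(|t|^{-n})$ as $|t|\to\infty$, for all $k$ and $n$.

**(A2)** $\varphi_N\ne0$ almost everywhere.

**(A3)** $h$ is real-analytic on an open convex set $\Omega$ with $\mathbb P(X\in\Omega)=1$.

**(A4)** With $\Lambda=\bigcap_x\ker\nabla^2h(x)$, there is a point $x$ at which $\ker\nabla^2h(x)=\Lambda$.

Assumption (A1) holds if the sources have smooth densities with integrable derivatives. Assumption (A2) holds if $\varphi_U\neq0$ almost everywhere. Assumption (A4) says that the Hessian is nonsingular somewhere once the directions of constant slope have been removed.

**Proposition 1.** Let $h$ be real-analytic on $\mathbb R^p$. Then (A4) holds if $h$ is additive, convex or concave, or if $p-\dim\Lambda\le2$.

We define the relevant functions recursively. A *nest* of scale $\sigma\ne0$ is a function

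$$\nu(x)=\sigma\log\sum_{i=1}^n e^{w_i(x)/\sigma},\qquad n\ge2.$$

Each $w_i$ is the sum of an affine function $z_i$ and zero or more nests, whose scales $\sigma_{ij}$ satisfy

$$\sigma_{ij}/\sigma>0,\qquad\sum_j\sigma_{ij}/\sigma\le1. \tag{4}$$

The *choice probabilities* of the nest are $q_i=e^{(w_i-\nu)/\sigma}$. We call $h$ *nested* if both of the following hold.

- It is an affine function plus a finite, possibly empty, sum of nests.
- The gradients of the differences $z_i-z_1$, $i\ge2$, collected over all nests at all depths, are linearly independent.

Examples are

$$\log\big(1+(e^{2x_1}+e^{2x_2})^{1/2}\big)\quad\text{and}\quad\log\big(1+e^{x_1}(1+e^{3x_2})^{1/3}(1+e^{3x_3})^{1/3}\big)-\log(1+e^{x_4}).$$

A nondegenerate variable $S$ is *exceptional* if there is an independent, possibly constant, $S'$ with

$$\mathbb E\big[e^{t(S+S')}\big]=Ce^{\mu t}\,\frac{\Gamma(\theta+\sigma t)}{\prod_j\Gamma(\theta_j+\sigma_jt)}\qquad\text{for }\sigma t>-\theta. \tag{5}$$

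Here $\theta,\theta_j>0$ and $\sigma_j/\sigma>0$, and the product may be empty.

**Theorem 1.** Assume (2), (3) and (A1)–(A4). Then $h$ is nested. The vectors of choice probabilities at $X$, one for each nest, are independent and Dirichlet distributed. Every source with $a_k\notin\Lambda$ is exceptional.

**Theorem 2.** For every nested $h$ on $\mathbb R^p$, there is a model (2) that satisfies (3) and (A2)–(A4). It can be chosen to satisfy (A1) as well if all inequalities in (4) are strict.

Most familiar distributions are not exceptional.

**Proposition 2.** An exceptional variable has a finite moment generating function near zero and is not symmetric about any point. One of its two tails is at most $\exp(-e^{cx})$ for some $c>0$ and all large $x$.

For symmetric data, we can do without (A1).

**Proposition 3.** Assume (2), (3) and (A2)–(A4). Let each source have a square-integrable density whose support contains an interval. If the law of $(X,U)$ is symmetric about a point, then $h$ is affine.

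The proof of Theorem 1 compares two descriptions of the characteristic function of $(X,h(X))$. It is a product of functions of single linear forms, and it is the Fourier transform of a measure on a curved surface. Stationary phase then forces each $|\varphi_k|$ to decay at an exactly exponential rate. This extends $h$ to a complex tube. There, Plancherel's theorem shows that the hyperplanes $\{s:a_k^\top s=\beta_k\}$ enclose exactly one bounded region. Such arrangements correspond to series-parallel networks. Parallel compositions give the log-sum-exp operations, and series compositions give the sums.

## 3 Specific models

### 3.1 Linear structural equation model

Consider a linear SEM with independent noise terms and a unique solution. Linearly independent covariates $X$ and a response $U=Y$ then satisfy (2). The model may contain hidden variables, cycles, measurement error, and descendants of $Y$ among the covariates. Theorem 1 yields criteria that refer only to the observed law.

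**Corollary 1.** Assume the conditions of Theorem 1.

(a) If $h$ is not affine, some affine function of $X$ is distributed as $\log(G/G')$. In particular, $h$ is affine if $X$ is sub-Gaussian.

(b) Let $h(x)=\sum_jh_j(x_j)$. For each $j$, either $h_j$ is affine, or it is an affine function plus a multiple of $\log(1+e^{(x_j-\mu)/\tau})$ and $(X_j-\mu)/\tau$ is distributed as $\log(G/G')$.

Part (b) is a per-covariate statement. Under our assumptions, one nonlinear component of any other shape excludes all linear SEMs with smooth noise terms, however many hidden variables they have.

### 3.2 Nonlinear structural equation model

We now allow nonlinearity and confounding together. On a directed acyclic graph, let

$$X_j\leftarrow g_j(X_{\mathrm{PA}(j)})+r_j^\top H+\Psi_j,\qquad Y\leftarrow g(X)+r_Y^\top H+\mathcal E, \tag{6}$$

where all coordinates of $(\Psi,H,\mathcal E)$ are independent. The dimension of $H$ is finite but unknown. With $\varepsilon_j=r_j^\top H+\Psi_j$, we have $X=T(\varepsilon)$ for a bijection $T$ of $\mathbb R^p$.

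**Corollary 2.** Assume (6), with the coordinates of $\Psi$ and $H$ satisfying (A1). Let $Y=f(X)+N$, where $N\perp X$ satisfies (A2). Let $h=(f-g)\circ T$ be real-analytic on $\mathbb R^p$ and satisfy (A4).

(a) If no $\Psi_j$ is exceptional or Gaussian, then $f-g$ is constant and $r_Y^\top H+\mathcal E\perp X$.

(b) Let $g_1,\dots,g_p$ be linear and fix $j$. If neither $\Psi_j$ nor the noise term of any child of $j$ among the covariates is exceptional, then $\partial_j(f-g)$ is constant.

Conversely, if $r_Y^\top H+\mathcal E\perp X$, then $f=g$ has independent residuals. Under the regularity and noise conditions of (a), residual independence is therefore equivalent to the absence of confounding. After a rejection by the HOLS check, it decides whether nonlinearity alone is responsible.

Part (b) applies even when other parts of the fit are spurious. It says that the curvature in $x_j$ and all interactions with $x_j$ are causal.

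### 3.3 Sample estimates

Residual independence can be assessed by the usual sample splitting argument (cf. Mooij et al., 2016). Let $\hat f$ be fitted on a separate sample, with $\int|\hat f-f|\,d\mathbb P_X=O_P(\delta_n)$ and $\delta_n\to0$. Put $\hat N=Y-\hat f(X)$ and

$$\hat D=\int\Big|\mathbb P_ne^{i(u^\top X+v\hat N)}-\mathbb P_ne^{iu^\top X}\,\mathbb P_ne^{iv\hat N}\Big|\,d\mathcal N(u,v),$$

where $\mathbb P_n$ is the empirical mean and $\mathcal N$ the standard Gaussian measure. The population version of $\hat D$ vanishes exactly when $Y-f(X)\perp X$.

Since $|e^{ia}-e^{ib}|\le|a-b|$, replacing $\hat f$ by $f$ changes $\hat D$ by $O_P(\delta_n)$. Each remaining empirical mean has root mean squared error at most $n^{-1/2}$. Hence any threshold $\tau_n\to0$ with $\delta_n+n^{-1/2}=o(\tau_n)$ gives the correct decision with probability tending to one.

## 4 Discussion

Under (A1)–(A4), linear hidden variables can imitate a nonlinear additive noise model only through nested functions and exceptional sources. Within this setting, the pathological cases that residual-based methods set aside are now explicit.

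We do not know whether (A4) can be removed. The smoothness assumptions (A1) and (A3) cannot both be dropped. For independent standard exponential $S_1,S_2$ and $X=S_1-S_2$, we have $S_1=\max(X,0)+\min(S_1,S_2)$, and the minimum is independent of $X$.

It also matters that the hidden variables act linearly. For independent standard Gaussian $H_1,H_2$ and $X=H_1+H_2$, the variable $H_1^2+H_2^2-X^2/2$ is independent of $X$.

Finally, our results concern identification and pointwise consistency. They give no uniform detection rate, and they use independence of the residual from all covariates. Local hypotheses based on conditional independence remain to be studied.

## A Proofs

### A.1 Proof of Theorem 1

Since $\Omega$ is convex, $h(x)=h_0(\Pi x)+c^\top x$ for a linear surjection $\Pi$ with kernel $\Lambda$. The pair $(\Pi X,U-c^\top X)$ again satisfies (2) and (3), with the sources having $a_k\in\Lambda$ absorbed into $\mathcal E$. We also combine sources with proportional loading vectors, which preserves (A1).

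The affine case is trivial. So we may assume that $p\ge1$, that $\det\nabla^2h\not\equiv0$, and that the linear forms

$$\ell_0(\xi)=v,\qquad\ell_k(\xi)=a_k^\top u+\beta_kv,\qquad\xi=(u,v)\in\mathbb R^p\times\mathbb R,$$

are pairwise non-proportional. We will show that each combined source has a moment generating function of the form (5).

By (A1), $X$ has a continuous, square-integrable density $\varrho$. Let $\mathcal Z$ be the zero set of $\varphi_N$. Put $\varphi_0=\varphi_{\mathcal E}/\varphi_N$ off $\mathcal Z$ and $\varphi_0=0$ on $\mathcal Z$. Then

$$F(\xi):=\int e^{i(u^\top x+vh(x))}\varrho(x)\,dx=\prod_{k=0}^m\varphi_k(\ell_k(\xi)),\qquad v\notin\mathcal Z. \tag{7}$$

Write $L_k(s)=\ell_k(-s,1)=\beta_k-a_k^\top s$. A *chamber* is a connected component of $\{s:L_k(s)\ne0\ \forall k\}$. For $v>0$, the operator

$$\mathcal U_v\eta(s)=\Big(\frac v{2\pi}\Big)^{p/2}\int e^{iv(h(x)-s^\top x)}\eta(x)\,dx$$

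is an isometry from $L^2(\Omega)$ into $L^2(\mathbb R^p)$. We use three supporting lemmas, proved below.

**Lemma 1.** There is an open ball $D$ inside a chamber on which $\nabla h$ has a smooth inverse $x(s)$ with the following properties. For some linear form $\ell_*$ and constants $\alpha_k,\gamma_k$ and $C_0>0$,

$$u^\top x(s)+vh(x(s))=\ell_*(\xi)+\sum_{k=1}^m\alpha_k\ell_k(\xi)\log|L_k(s)|,\qquad\sum_{k=0}^m\alpha_k\ell_k=0, \tag{8}$$

$$\varrho(x(s))\,|\det\nabla^2h(x(s))|^{-1/2}=A(s):=C_0\prod_{k=1}^m|L_k(s)|^{\gamma_k}, \tag{9}$$

for all $s\in D$ and all $\xi$. Further, $|\mathcal U_v\varrho|\to A$ in $L^2(D)$ as $v\to\infty$.

**Lemma 2.** There are $c_0,\dots,c_m>0$ such that $\kappa(s)=\sum_{k\ge1}c_k|L_k(s)|-c_0$ vanishes on $D$ and

$$|\mathcal U_{\lambda v}\varrho(s)|\,e^{\lambda v\kappa(s)}\to A(s)\qquad(\lambda\to\infty) \tag{10}$$

locally in measure on $\mathbb R^p\times(0,\infty)$. For all large $t$,

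$$|\varphi_k(\pm t)|\le t^Ce^{-c_kt}\quad(k\ge1),\qquad|\varphi_0(t)|\le t^Ce^{c_0t}. \tag{11}$$

**Lemma 3.** There is exactly one bounded chamber, and it contains $D$.

**The network.** We need four classical facts; see also Oxley (2011).

1. If the $a_k$ span $\mathbb R^p$, the number of bounded chambers is the beta invariant of the matroid of $\ell_0,\dots,\ell_m$ (Zaslavsky, 1975).
2. A matroid on at least two elements has beta invariant one exactly when it is the cycle matroid of a 2-connected series-parallel graph. This class is closed under duality (Brylawski, 1971).
3. Deleting any edge of such a graph leaves a network built by series and parallel compositions between the ends of that edge (Duffin, 1965).
4. Two real representations of a regular matroid agree up to a linear isomorphism and rescaling of the vectors (Brylawski and Lucas, 1976).

By Lemma 3, our matroid is dual to the cycle matroid of a series-parallel graph with edges $0,\dots,m$. This dual is represented by the edge flows on the space of circulations. After rescaling the sources, we may therefore identify $\xi$ with a flow of total size $v$ through a two-terminal series-parallel network, in which $\ell_k(\xi)$ is the flow on edge $k\geq1$. Edges are oriented from the first terminal to the second. The unit flows that are positive on all edges form a bounded chamber, so this chamber contains $D$.

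Describe the network recursively. A *branch* is a series composition of edges and forks, and a *fork* is a parallel composition of at least two branches. The whole network is the root branch $o$. We write $b\in B$ for the $n_B$ branches of a fork $B$, and $B'\prec b$ for the forks composed in series in a branch $b$. Let $\ell_b$ and $\ell_B=\sum_{b\in B}\ell_b$ be the corresponding flows, so that $\ell_o=v$.

The forms $\ell_b$ are pairwise non-proportional. Because the same is true of the $\ell_k$, each branch has at most one edge of its own and the root has none. Mark one branch in each fork. The root flow and the flows of the unmarked non-root branches form a basis of the linear forms in $\xi$. In particular, $\sum_B(n_B-1)=p$.

**The function $h$.** The relation $\sum_k\alpha_k\ell_k=0$ says that the $\alpha_k$ have the same sum along every path between the terminals. Hence they have a common sum $-\sigma_B$ along all paths across a fork $B$. The edge of a branch $b\in B$ then has coefficient $-\sigma_B+\sum_{B'\prec b}\sigma_{B'}$, and this number is zero if $b$ has no edge.

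For $x=x(s)$ and $b\in B$, put $q_b=\ell_b(-s,1)/\ell_B(-s,1)$. Then (8) becomes

$$u^\top x+vh(x)=\ell_*(\xi)-\sum_B\sigma_B\sum_{b\in B}\ell_b(\xi)\log q_b. \tag{12}$$

No $\sigma_B$ vanishes. Otherwise, (12) would express the points of the open set $x(D)$ as a smooth function of fewer than $p$ parameters.

Define affine functions $z_b$, equal to zero on marked branches, by

$$\sum_b\ell_b(\xi)z_b(x)=\ell_*(\xi)-u^\top x. \tag{13}$$

Taking $v=0$ shows that the $z_b$ of the unmarked non-root branches are affine coordinates on $\mathbb R^p$. Working outwards from the innermost forks, set

$$w_b=z_b+\sum_{B'\prec b}\nu_{B'},\qquad\nu_B=\sigma_B\log\sum_{b\in B}e^{w_b/\sigma_B},\qquad q_b'=e^{(w_b-\nu_B)/\sigma_B}.$$

By telescoping,

$$\sum_B\sum_{b\in B}\ell_b(w_b-\nu_B)=\sum_b\ell_bz_b-vw_o.$$

So (12) also holds with $(w_o,q')$ in place of $(h,q)$. Subtracting the two identities shows that the numbers $\sigma_B\log(q_b'/q_b)$ have the same sum along all paths. In an innermost fork, $q_b'/q_b$ is therefore constant in $b$, and thus equal to one. Induction outwards gives $q'=q$ and $h=w_o$ on $x(D)$.

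The proof of Lemma 3 shows that $\Omega=\mathbb R^p$ and that $\varrho$ is analytic. Hence $h=w_o$ everywhere. From now on, $q_b$ denotes $q'_b$ on all of $\mathbb R^p$.

**The law of $X$.** Solving outwards from the innermost forks shows that $x\mapsto q$ is a bijection onto a product of open simplices. In the coordinates given by the unmarked branches, its Jacobian is block triangular, with determinant proportional to $\prod_bq_b$.

The map $q\mapsto s$ is also block triangular, with determinant proportional to $\prod_B\ell_B(-s,1)^{n_B-1}$. Every flow $\ell_b(-s,1)$ is a monomial in the $q_b$, and hence so is $\det\nabla^2h$, up to a constant factor.

By (9), $\varrho$ is a constant times a product of powers of the $q_b$. This holds on $x(D)$ and, by analyticity, everywhere. So the vectors $(q_b(X))_{b\in B}$ are independent and Dirichlet distributed. Call their parameters $\theta_b>0$, and put $\theta_B=\sum_{b\in B}\theta_b$.

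The Dirichlet integral and (12) give

$$F(\xi)=e^{i\ell_*(\xi)}\prod_b\Gamma_b(-i\ell_b(\xi)),\qquad\Gamma_b(t)\propto\frac{\Gamma(\theta_b+\sigma_Bt)}{\prod_{B'\prec b}\Gamma(\theta_{B'}+\sigma_{B'}t)}\quad(b\in B). \tag{14}$$

Here $\Gamma_b(0)=1$, and $\Gamma_o$ has no numerator.

**The sources and the scales.** For $b\ne o$, let $S_b$ be the source on the edge of $b$, or zero if there is no edge. Write $\varphi_b$ for its characteristic function. By (14) and Stirling's formula, $|F(u,0)|\ge e^{-C(1+|u|)}$. It follows that $1\geq|\varphi_b(t)|\ge e^{-C(1+|t|)}$.

Let $R_b$ be the continuous logarithm of $\varphi_b(t)/\Gamma_b(-it)$ with $R_b(0)=0$. By (7), (14) and continuity, $\sum_{b\ne o}R_b(\ell_b(\xi))-i\ell_*(\xi)$ does not depend on $u$. Take one difference along the kernel of each form other than $\ell_b$, and two further differences to remove $\ell_*$. This shows that all differences of $R_b$ of a fixed order vanish, so $R_b$ is a polynomial.

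Its real part is even and $O(|t|)$, hence zero. Its imaginary part is odd. By (12), $X$ has an exponential moment, so $\varphi_b$ is holomorphic and bounded in a strip around the real axis. There, $\operatorname{Re}R_b(t)\le C(1+|t|)$, which excludes degree three or more. Thus

$$\mathbb E[e^{-tS_b}]=e^{\mu_bt}\,\Gamma_b(t)$$

near zero, for some real $\mu_b$.

A finite abscissa of convergence of the Laplace transform of a positive measure is a singular point (Widder, 1941). The identity therefore persists for $\sigma_Bt>-\theta_b$. If some $\sigma_{B'}/\sigma_B$ with $B'\prec b$ were negative, the right side would have a zero in this range. If these ratios summed to more than one, $\varphi_b$ would be unbounded by Stirling's formula. This proves (4) and (5). ∎

#### A.1.1 Auxiliary results

A *ridge product* is a function that equals $\prod_{k=0}^m\tau_k(\ell_k(\xi))$ almost everywhere, for some measurable complex functions $\tau_k$. We consider the condition

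$$\partial_{d_0}\cdots\partial_{d_m}\Phi=0\quad\text{whenever }\ell_k(d_k)=0\text{ for all }k. \tag{15}$$

**Lemma 4.** Let $\Phi$ be smooth and satisfy (15) on an open convex cone on which no $\ell_k$ vanishes.

(a) If $\Phi$ is homogeneous of degree one, it is $\sum_{k=0}^m\alpha_k\ell_k\log|\ell_k|$ plus a linear form, with $\sum_k\alpha_k\ell_k=0$.

(b) If $\Phi$ is homogeneous of degree zero, it is $\sum_{k=0}^m\gamma_k\log|\ell_k|$ plus a constant.

*Proof.* Let $e$ be the degree and $n=\binom{m+1}2+2$. In a derivative of order $n$, assign one direction to each pair $k<l$. Split that direction into a vector in $\ker\ell_k$ and one in $\ker\ell_l$. Each resulting term contains separate derivatives along all the kernels except at most one, say $\ker\ell_k$. By (15), the term is a function of $\ell_k$, and by homogeneity it is a multiple of $\ell_k^{e-n}$.

So $\nabla^n\Phi=\sum_kT_k\ell_k^{e-n}$ with constant tensors $T_k$. The functions $\ell_k^{e-n-1}$ are linearly independent and $\nabla^{n+1}\Phi$ is symmetric. Hence $T_k\otimes\ell_k$ is symmetric, and $T_k$ is a multiple of $\ell_k^{\otimes n}$. Integration gives the stated forms up to a polynomial.

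Now apply Euler's identity $\xi^\top\nabla\Phi=e\Phi$. It forces the polynomial to be homogeneous of degree $e$. For $e=1$, it also gives $\sum_k\alpha_k\ell_k=0$. ∎

**Lemma 5.** Let $\Phi$ be smooth and real, with $\partial_{d_0}\cdots\partial_{d_m}\Phi\ne0$ throughout a ball, where $\ell_k(d_k)=0$. Let $T_\lambda$ be ridge products that are bounded in $L^2$ of the ball. Then $\int T_\lambda e^{-i\lambda\Phi}\chi\to0$ as $\lambda\to\infty$, for every smooth $\chi$ compactly supported in the ball.

*Proof.* Suppose first that all factors satisfy $|\tau_k|\le1$. We use the standard Cauchy–Schwarz argument for multilinear oscillatory integrals (cf. Christ et al., 2005).

The factor $\tau_m(\ell_m)$ is constant along $d_m$. Integrating first along $d_m$ and applying Cauchy–Schwarz removes it. The rest of the integrand, $W$ say, is replaced by $W(\xi+t_md_m)\overline{W(\xi)}$, with $t_m$ integrated over a bounded interval. The remaining ridge factors stay bounded by one. Repeat this for $d_{m-1},\dots,d_1$.

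The $2^m$-th power of the modulus of the original integral is then at most

$$C\int dt\int d\xi'\,\Big|\int\big(\chi_te^{-i\lambda\Delta_t\Phi}\big)(\xi'+rd_0)\,dr\Big|.$$

Here $\Delta_t$ is the iterated difference with steps $t_1d_1,\dots,t_md_m$, the amplitude $\chi_t$ is the corresponding product of translates of $\chi$ and $\bar\chi$, and $\xi'$ ranges over a bounded subset of $d_0^\perp$.

On the support of $\chi_t$, the derivative $\partial_{d_0}\Delta_t\Phi$ is $t_1\cdots t_m$ times an average of $\partial_{d_0}\cdots\partial_{d_m}\Phi$ over points of the ball. For almost every $t$, integration by parts shows that the inner integral tends to zero. Dominated convergence gives the claim, uniformly in the $\tau_k$.

For general factors, take a smooth compactly supported $\psi:\mathbb R\to[0,1]$ that equals one on $[-K,K]$. Write $e^y\psi(y)=\int\omega(\theta)e^{i\theta y}d\theta$ with $\omega\in L^1$. Then

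$$T_\lambda\,\psi(\log|T_\lambda|)=\int\omega(\theta)\,T_\lambda|T_\lambda|^{i\theta-1}\,d\theta,$$

with both sides read as zero where $T_\lambda=0$. Each $T_\lambda|T_\lambda|^{i\theta-1}$ is a ridge product with factors bounded by one, so the first case applies. The remainder is at most $e^{-K}(1+|T_\lambda|^2)$. Let $\lambda\to\infty$ and then $K\to\infty$. ∎

**Lemma 6.** Let $g:(0,\infty)\to\mathbb R$ be measurable, and put $g^\lambda(t)=g(\lambda t)$. Suppose that the $m$-th difference $\Delta_\delta^mg^\lambda(t)$ tends to zero in measure for $(t,\delta)$ near $(1,0)$. Then there are a polynomial $P$ with $P(0)=0$ and numbers $C(\lambda)=o(\log\lambda)$ such that

$$g(\lambda t)-P(\lambda t)-C(\lambda)\to0$$

locally in measure on $(0,\infty)$.

*Proof.* We adapt the self-correction argument of Rubinfeld and Sudan (1996). Write $\approx$ for a difference that tends to zero in probability, uniformly in the nonrandom $(t,\delta)$ near $(1,0)$. Put $e_j=(-1)^{j+1}\binom mj$ and

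$$\pi(t,a)=\sum_{j=1}^me_j\,g^\lambda(t+ja).$$

Let $a,a'$ be independent and uniform on a small interval $J$ centred at zero. The hypothesis gives $g^\lambda(t+ja')\approx\pi(t+ja',a)$ for $j\geq1$. By symmetry,

$$\pi(t,a')\approx\sum_{i,j=1}^me_ie_j\,g^\lambda(t+ia+ja')\approx\pi(t,a).$$

Hence $\pi(t,a)\approx\tilde g(t)$, where $\tilde g(t)$ is the lower median of $\pi(t,a)$. This remains true for any $a$ with a bounded density on $J$. Integrating over $t$ shows that $g^\lambda-\tilde g\to0$ in measure near one.

Now let $a,a'$ be uniform on $J/(m+1)$. Then

$$\Delta^m_\delta\tilde g(t)\approx\sum_{i=0}^m(-1)^{m-i}\binom mi\pi(t+i\delta,a+ia')=\sum_{j=1}^me_j\,\Delta^m_{\delta+ja'}g^\lambda(t+ja)\approx0.$$

The left side is nonrandom, so it tends to zero uniformly. For each $\lambda$, the function $\tilde g$ is bounded, because $g^\lambda$ is bounded outside a set of small measure.

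By Whitney (1959), a bounded function on an interval whose $m$-th differences are at most $\epsilon$ lies within $C_m\epsilon$ of a polynomial of degree below $m$. So there are coefficients $r_n(\lambda)$ with

$$g(\lambda t)-\sum_{n<m}r_n(\lambda)(\lambda t)^n\to0$$

in measure on an interval around one.

Comparing the scales $\lambda$ and $\theta\lambda$ on their overlap gives $r_n(\theta\lambda)-r_n(\lambda)=o(\lambda^{-n})$, uniformly for $\theta$ near one. Summing over geometric scales yields $r_n(\lambda)=r_n+o(\lambda^{-n})$ for $n\ge1$, and $r_0(\lambda)=o(\log\lambda)$. Finitely many dilates of the interval cover any compact subset of $(0,\infty)$, which gives the claim. ∎

#### A.1.2 Proof of Lemma 1

**Stationary phase.** Let $\nabla h$ be a diffeomorphism of an open set $O$ onto $O'$, with inverse $x(s)$. Put $\phi(s)=h(x(s))-s^\top x(s)$ on $O'$ and $\phi=0$ elsewhere. For $\eta\in L^2(O)$,

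$$e^{-iv\phi}\,\mathcal U_v\eta\to e^{i\pi\operatorname{sgn}/4}\,\eta(x(s))\,|\det\nabla^2h(x(s))|^{-1/2}\,1_{O'}\quad\text{in }L^2, \tag{16}$$

where $\operatorname{sgn}$ is the signature of the Hessian. For $\eta\in C_c^\infty(O)$, pointwise convergence is the usual stationary phase formula (Hörmander, 1990, Section 7.7). Both sides have norm $\|\eta\|_2$, so the convergence holds in $L^2$. Density gives the general case.

**The phase.** Since $\det\nabla^2h$ is analytic and not identically zero, we can choose a ball $D$ inside a chamber on which $\nabla h$ has a local inverse with $\varrho(x(s))>0$. On the cone $\mathcal C=\{(-vs,v):s\in D,\ v>0\}$, define

$$\Phi(-vs,v)=v\phi(s),\qquad T_\lambda(-vs,v)=\mathcal U_{\lambda v}\varrho(s).$$

By (7), $T_\lambda$ is a ridge product. By the isometry, it is locally bounded in $L^2$.

Let $\chi_1\ge0$ be a nonzero smooth bump near any point of $D$. Put $\eta=\chi_1(\nabla h)|\det\nabla^2h|^{1/2}$ on $x(D)$ and $\eta=0$ elsewhere. Since $\langle\mathcal U_v\varrho,\mathcal U_v\eta\rangle=\langle\varrho,\eta\rangle>0$, (16) shows that

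$$\int\mathcal U_v\varrho\;e^{-iv\phi}\chi_1\,ds$$

has a nonzero limit. Replace $v$ by $\lambda v$ and integrate against a nonnegative bump near $v=1$. The limit is still nonzero. By Lemma 5 and homogeneity, $\Phi$ satisfies (15) on $\mathcal C$. Since $\nabla\Phi(-s,1)=(x(s),h(x(s)))$, Lemma 4(a) gives (8).

**Injectivity of $\nabla h$.** The set $O=\{x\in\Omega:L_k(\nabla h(x))\ne0\ \forall k\}$ has full measure in $\Omega$, by analyticity. Differentiating (8) at $v=0$ gives

$$-\sum_{k=1}^m\frac{\alpha_ka_ka_k^\top}{L_k(\nabla h(x))}\,\nabla^2h(x)=I$$

on $x(D)$. After clearing denominators, analyticity extends this identity to $O$. Hence the Hessian is nonsingular on $O$, and

$$R(x)=x-\sum_{k=1}^m\alpha_ka_k\log|L_k(\nabla h(x))|$$

is locally constant there.

A segment between two points of $O$ leaves $O$ at only finitely many points. Near such a point, with parameter $t_0$, the restriction of $R$ is an analytic function plus a constant vector times $\log|t-t_0|$. It is constant on either side, so that vector vanishes and the two constants agree. Thus $R$ is constant on $O$, and $\nabla h$ is injective on $O$.

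**The amplitude.** We can now apply (16) with $\eta=\varrho$. It shows that $|\mathcal U_v\varrho|$ converges in $L^2(D)$ to the left side of (9), which is continuous and positive.

For small $d_k\in\ker\ell_k$, consider the points $\xi+\sum_k\omega_kd_k$ with $\omega\in\{0,1\}^{m+1}$. The product of $|T_\lambda|$ over even $|\omega|$ equals the product over odd $|\omega|$, because each ridge factor is invariant under one of the shifts. This identity passes to the limit along an almost everywhere convergent subsequence. The limit is smooth by (A1), so its logarithm satisfies (15). Lemma 4(b) gives (9). ∎

#### A.1.3 Proof of Lemma 2

For $t>0$, put $\psi_k(t)=\log|\varphi_k(t)|-\gamma_k\log t$ when $k\ge1$, and

$$\psi_0(t)=\log|\varphi_0(t)|+\frac p2\log\frac t{2\pi}+\sum_{k\ge1}\gamma_k\log t-\log C_0.$$

The moduli $|\varphi_k|$ are even. So for almost every $\xi=(-vs,v)$ with $v>0$,

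$$\log\frac{|\mathcal U_{\lambda v}\varrho(s)|}{A(s)}=\sum_{k=0}^m\psi_k(\lambda|\ell_k(\xi)|). \tag{17}$$

By Lemma 1, this tends to zero locally in measure on $\mathcal C$. In particular, the set where $\psi_k(\lambda\,\cdot)=-\infty$ has locally vanishing measure. We replace these values by zero when applying Lemma 6.

Fix $k$, and choose $d_l\in\ker\ell_l$ with $\ell_k(d_l)=1$ for every $l\ne k$. Differences of (17) with steps $\delta d_l$ remove all terms but the $k$-th. Hence Lemma 6 applies to $\psi_k$. It gives a polynomial $P_k(t)=\sum_{n\ge1}r_{kn}t^n$ and numbers $C_k(\lambda)$. Substituting in (17) yields

$$\sum_{k=0}^mr_{kn}|\ell_k|^n=0\ \text{ on }\mathcal C\ \text{ for all }n\geq 1,\qquad\sum_{k=0}^mC_k(\lambda)\to0. \tag{18}$$

Suppose that the largest degree $n$ among $P_1,\dots,P_m$ is at least two. Since $|\varphi_k|\le1$, we have $r_{kn}\le0$ for $k\ge1$. Applying the Laplacian in $u$ to (18) gives $\sum_{k\ge1}r_{kn}|a_k|^2|\ell_k|^{n-2}=0$, a contradiction.

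So $P_k(t)=-c_kt$ with $c_k\ge0$. If $c_k=0$, then $|\varphi_k(t)|\ge t^{-C}$ for arbitrarily large $t$, contrary to (A1). Thus $c_k>0$ for every $k\geq1$. By (18), $P_0(t)=c_0t$ and $\kappa=0$ on $D$. As (17) holds on the whole half-space $v>0$, we obtain (10).

For (11), fix $k\ge0$ and a small relatively open piece of $\{\xi\in\mathcal C:|\ell_k(\xi)|=1\}$. Every other $\ell_l$ is nonconstant on it. For all large $t$, it therefore contains a point with

$$|\varphi_l(t\ell_l(\xi))|\ge t^{-C}e^{P_l(t|\ell_l(\xi)|)}\qquad\text{for all }l\ne k.$$

The product of all $m+1$ factors has modulus at most one by (7). Together with (18), this gives $|\varphi_k(t)|\le t^Ce^{P_k(t)}$. ∎

#### A.1.4 Proof of Lemma 3

**Extension to a tube.** The expression $\|u\|=\sum_{k\ge1}c_k|a_k^\top u|$ defines a norm. Let $K=\{y:u^\top y<\|u\|\ \forall u\ne0\}$ be the open unit ball of its dual. For $v\notin\mathcal Z$, (11) gives

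$$|F(u,v)|\le C_v(1+|u|)^Ce^{-\|u\|}.$$

By Fourier inversion, $\varrho e^{ivh}$ extends to a holomorphic function $\varrho_v$ on the tube $\mathbb R^p+iK$. In particular, $\varrho=\varrho_0$ is analytic and thus positive almost everywhere. The convex set $\Omega$ must then be $\mathbb R^p$.

Choose $v\neq0$ such that no integer multiple of $v$ lies in $\mathcal Z$. Then $\varrho_v^n=\varrho_{nv}\,\varrho^{n-1}$ on the tube for all $n\geq1$. At any point, consider an irreducible factor of the germ of $\varrho$. Its multiplicities satisfy

$$n\operatorname{ord}\varrho_v\ge(n-1)\operatorname{ord}\varrho.$$

Letting $n\to\infty$ shows that $\varrho_v/\varrho$ is holomorphic. So is $\varrho_{-v}/\varrho$, and their product is one. Taking a logarithm extends $h$ holomorphically to the tube. It follows that $\varrho_v=\varrho e^{ivh}$ there for every $v\notin\mathcal Z$.

For $y\in K$ and $0<v\notin\mathcal Z$, Plancherel's theorem gives

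$$W(y,v):=\int|\varrho(x+iy)|^2e^{-2v\operatorname{Im}h(x+iy)}dx=\int|\mathcal U_v\varrho(s)|^2e^{-2vs^\top y}ds. \tag{19}$$

The function $\kappa(s)+s^\top y$ grows linearly at infinity. Let $M(y)$ be its minimum. By (11), $W(y,v)\le v^Ce^{-2vM(y)}$ for large $v$. Since $\varrho(\cdot+iy)\ne0$ almost everywhere, letting $v\to\infty$ gives the first inequality in

$$M(y)\le\operatorname{Im}h(x+iy)\le-M(-y). \tag{20}$$

The second follows by complex conjugation.

**Bounded chambers.** Let $Q$ be a bounded chamber, and let $\epsilon_k$ be the sign of $L_k$ on $Q$. Put

$$y=y_Q=\sum_{k\geq1}c_k\epsilon_ka_k.$$

If $u^\top y=\|u\|$ for some $u\ne0$, then $\epsilon_ka_k^\top u\ge0$ for all $k$, and $Q$ is unbounded in direction $-u$. Hence $y\in K$. The convex function $\kappa(s)+s^\top y$ is constant on the open set $Q$, so it equals $M(y)$ there.

By (19) and (10),

$$W(y,v)\,e^{2vM(y)}\ge\int_Q|\mathcal U_v\varrho|^2e^{2v\kappa}\,ds$$

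stays bounded away from zero along some sequence $v\to\infty$. By (20) and dominated convergence, the left side tends to the integral of $|\varrho(x+iy)|^2$ over the set $\{x:\operatorname{Im}h(x+iy)=M(y)\}$. This set thus has positive measure. By analyticity, it is all of $\mathbb R^p$.

For real $x$, consider $\zeta\mapsto h(x+\zeta y)-M(y)\zeta$ on the strip $0\le\operatorname{Im}\zeta\le1$. Its imaginary part is bounded by (20) and vanishes on both boundary lines. So the function is constant. Therefore $y^\top\nabla h\equiv M(y)$ and $\nabla^2h\,y\equiv0$, which forces $y_Q=0$.

Distinct chambers have distinct vectors $y_Q$. Indeed, for $s\in Q$ and $s'\in Q'\ne Q$,

$$(y_Q-y_{Q'})^\top(s-s')=-\sum_kc_k(\epsilon_k-\epsilon_k')\big(L_k(s)-L_k(s')\big)<0.$$

So there is at most one bounded chamber. The chamber containing $D$ is bounded, because $\kappa$ vanishes on it and tends to infinity with $|s|$. ∎

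### A.2 Proof of Theorem 2

Directions in which $h$ is affine can be supplied by independent Gaussian sources. So assume that the differences $z_i-z_1$ form affine coordinates on $\mathbb R^p$.

Index the nests by $B$ and their terms by $b$, as in Section A.1. Flow conservation, $\ell_o=v$ and (13) determine linear forms $\ell_b$ and $\ell_*$. The telescoping identity gives (12). Differentiating (12) in $x$ shows that $(-\nabla h,1)$ is the unit flow with proportions $q_b$. The Jacobian computation in Section A.1 then gives (A4).

Choose $X'$ so that its choice probabilities are independent Dirichlet vectors with $\theta_b=1/n_B$. Then (14) holds with all $\theta_B=1$. Consider $b\in B$, and write $\sigma=\sigma_B$ and $n=n_B$. Let $\sigma_1,\dots,\sigma_J$ be the scales of the nests in $w_b$, and put $\sigma_0=\sigma-\sum_{j\ge1}\sigma_j$. We have

$$\Gamma_b(t)\propto\frac{\Gamma(1/n+\sigma t)}{\Gamma(1+\sigma t)}\cdot\frac{\Gamma(1+\sigma t)}{\prod_{j=0}^J\Gamma(1+\sigma_jt)}\cdot\Gamma(1+\sigma_0t).$$

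Up to a constant, the first factor is the moment generating function of $\sigma$ times the logarithm of a $\mathrm{Beta}(1/n,1-1/n)$ variable. The third belongs to $\sigma_0$ times the logarithm of a standard exponential variable.

For the second, Kanter's (1975) representation of positive stable laws gives, for $0<r<1$,

$$\frac{\Gamma(1+t)}{\Gamma(1+rt)\,\Gamma(1+(1-r)t)}=\frac1\pi\int_0^\pi\Big(\frac{\sin x}{\sin^r(rx)\,\sin^{1-r}((1-r)x)}\Big)^tdx.$$

By (4), the second factor is a product of rescaled functions of this form. The construction is related to the variance components of the nested logit model (Cardell, 1997).

So there are independent $S_b$, $b\ne o$, with characteristic functions $\Gamma_b(-it)$. The third factor gives (A1) when $\sigma_0\ne0$.

Finally, $1/\Gamma_o(-iv)=\prod_{B\prec o}\Gamma(1-i\sigma_Bv)$ is a characteristic function without zeros. Let $N'\perp X'$ have this characteristic function. By (14), $(X',h(X')+N')$ has the law of model (2) with loadings $\ell_b$ and $\mathcal E=0$, after shifting the sources to absorb $\ell_*$. Hence that model satisfies (3) and (A2). ∎

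### A.3 Proofs of the propositions

*Proof of Proposition 1.* For additive $h$, choose a point at which all $h_j''\not\equiv0$ are nonzero.

In the other cases, let $r\ge1$ be the maximal rank of the Hessian. Choose linear coordinates $(y,z)\in\mathbb R^r\times\mathbb R^{p-r}$ such that $h_{yy}$ is nonsingular at some point. Locally solve $s=h_y(y,z)$ for $y(s,z)$, and put $k(s,z)=h-s^\top y$. Then $k_s=-y$ and $k_z=h_z$. Because the rank is $r$,

$$k_{zz}=h_{zz}-h_{zy}h_{yy}^{-1}h_{yz}=0.$$

So $y(s,z)$ is affine in $z$, and $h_z$ depends only on $s$.

By analyticity, $h_y(y(s,z),z)=s$ for all real $z$. Hence $\partial_sy=h_{yy}^{-1}$ is affine in $z$ and invertible for all $z$. If $h$ is convex or concave, or if $r=1$, this matrix is definite for all $z$ and must be constant in $z$.

Then $y(s,z)=y_0(s)+Ez$ for a constant matrix $E$. All vectors $(Ez,z)$ lie in the kernel of the Hessian on an open set, and thus in $\Lambda$. This gives (A4). If $p-\dim\Lambda\le2$, then either $r=p-\dim\Lambda$ or $r=1$, and (A4) holds in both cases. ∎

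*Proof of Proposition 2.* By reflection, take $\sigma>0$. The moment generating function $M_S$ is finite for $t>-\theta/\sigma$. Jensen's inequality for $S'$ and Stirling's formula give $M_S(t)\le e^{Ct\log t}$ for large $t$. Chernoff's bound with $t=e^{x/(2C)}$ gives the tail estimate.

By (5), $M_S$ has no zeros in $\operatorname{Re}t\ge0$. If $S$ were symmetric, $M_S$ would be entire, free of zeros and of order at most one. Hadamard's theorem would then make $S$ constant. ∎

*Proof of Proposition 3.* Suppose that $h$ is not affine, and reduce as in Section A.1. The density $\varrho$ is square-integrable and its support contains a ball. The first three parts of the proof of Lemma 1 need nothing more, since it suffices that $x(D)$ lies in that ball. So $\nabla h$ is injective outside a null set.

Move the centre of symmetry to the origin. Both $U-h(X)$ and $U+h(-X)$ are then independent of $X$. No law equals a nontrivial shift of itself, so $h(X)+h(-X)$ is almost surely constant. By analyticity, $\nabla h(x)=\nabla h(-x)$ on $\Omega\cap(-\Omega)$, a contradiction. ∎

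### A.4 Proofs of the corollaries

*Proof of Corollary 1.* In an innermost nest, $(z_2-z_1)/\sigma=\log(q_2/q_1)$. For a Dirichlet vector, this has the law of $\log(G/G')$, which has exponential tails. This proves (a).

For (b), discard the coordinates with affine $h_j$, and let $r$ coordinates remain. The range of $\nabla h$ is the bounded chamber. By additivity, it is a box with $2r$ facets.

The chamber is cut out by one inequality for each branch that contains no fork. There are at most $\sum_Bn_B\le2\sum_B(n_B-1)=2r$ such branches. So every nest has two terms and contains no further nest. The gradients of the differences $z_2-z_1$ are the edge directions of the box, so each involves a single coordinate. The claim on the law follows as in (a). ∎

*Proof of Corollary 2.* The pair $(\varepsilon,U)$ with $U=r_Y^\top H+\mathcal E$ satisfies (2), and $U=h(\varepsilon)+N$ with $N\perp\varepsilon$. The source $\Psi_j$ has the $j$-th unit vector as its loading. By Theorem 1, $\partial_jh$ is constant whenever $\Psi_j$ is not exceptional.

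In (a), this gives $h(\varepsilon)=c^\top\varepsilon+c_0$. Up to a constant, $N$ is then a linear form in the independent variables. The source $\Psi_j$ has coefficient $-c_j$ in $N$ and coefficient one in $\varepsilon_j$. As $\Psi_j$ is not Gaussian, the Darmois–Skitovich theorem gives $c_j=0$. So $f-g$ is constant and $U\perp X$.

In (b), write $g_k(x)=\sum_l\theta_{kl}x_l$. Then $\partial_j(f-g)=\partial_jh-\sum_k\theta_{kj}\,\partial_kh$, where the sum runs over the children of $j$. Every term is constant. ∎
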